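# An exact damping condition for the convergence of ABSURDIST and related iterations

Claude

*Autonomous unpublished manuscript*

ABSURDIST [10, 9] matches two concept systems by repeatedly adjusting a correspondence matrix $C_t$. The report [1] shows that each adjustment is a damped gradient step for a quadratic energy on a cube, and that the energy increases when the learning rate is small enough. Its central claim is that the matrices themselves converge, almost always to a local maximum. Convergence is stated there as Conjecture 1, for every continuous damping function that preserves signs and does not increase absolute values, with a sketch of a proof.

We address three questions that this leaves open:

- How strong may the damping be before convergence is lost?
- How fast is the convergence?
- Which matrices occur as limits?

The main result answers the first. Suppose that at distance $s$ from the nearer bound, the damping factor of an entry is known only to lie between $c\varphi(s)$ and $1$. Here $\varphi$ is continuous and nondecreasing, vanishes only at $0$, and has $\varphi(s)/s^2$ monotone near $0$. Then, for the learning rates of [1], convergence is guaranteed **if and only if**

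$$\int_0^1\frac{ds}{\sqrt{\varphi(s)}}<\infty .$$

Sufficiency holds for all real-analytic energies, under the corresponding bound on the learning rate. Necessity is shown on a single ABSURDIST instance with two concepts in each system. In particular, Conjecture 1 of [1] is false as stated, and true for the two damping rules that [1] considers explicitly.

The closest earlier results are sufficient conditions for methods with a prescribed scaling. Tseng, Bomze and Schachinger [17] obtained rates and convergence of iterates for power scalings in quadratic programming; see also [4]. Chen and So [6] and Chen, Fan and So [5] proved convergence of Bregman methods for subanalytic objectives, allowing more general constraints than ours. The integral above appears in [5], with $1/\varphi$ the second derivative of the kernel. There $\varphi$ must be subanalytic, hence asymptotic to a power, and beyond the threshold Example 2 of [5] shows the failure of an inequality used in the proof. On the cube, we require only a lower bound on the factors, allow $\varphi$ that are not comparable to any power, and show that beyond the threshold convergence itself can fail.

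Section 1 sets up the update formulas. Section 2 proves the criterion and determines the optimal rates for quadratic energies when $\varphi$ is a power.

Section 3 treats the original ABSURDIST rule. For a small learning rate and an external similarity outside finitely many hyperplanes, almost every orbit converges geometrically to a strict local maximum.

Section 4 shows that under sufficiently strong inhibition these limits are permutation matrices, and that a permutation matrix attains the global maximum.

## 1 Update formulas and damping profiles

Let $Q=[0,1]^m$. Superscripts denote coordinates, and $(\cdot,\cdot)$ and $\|\cdot\|$ are the Euclidean product and norm. For two systems of $n\ge2$ concepts, $m=n^2$ and the net input is

$$
\begin{aligned}
N(C)(q,x)={}&\alpha E(q,x)+\frac{\beta}{n-1}\sum_{r\ne q}\sum_{y\ne x}S(\vec a_{qr},\vec b_{xy})\,C(r,y)\\
&-\frac{\chi}{2(n-1)}\Big(\sum_{r\ne q}C(r,x)+\sum_{y\ne x}C(q,y)\Big).
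\end{aligned}\tag{1}
$$

Here $\alpha,\beta,\chi\ge0$, $E$ is the external similarity, and the edge similarities satisfy $S(\vec a_{qr},\vec b_{xy})=S(\vec a_{rq},\vec b_{yx})\in[0,1]$. Thus $N(C)=\alpha E+\mathcal AC$, where $\mathcal A$ is symmetric with zero diagonal, and $N$ is the gradient of

$$K(C)=\tfrac12(C,\mathcal AC)+\alpha(E,C).\tag{2}$$

By a *quadratic energy* we mean (2) with any $m$ and any symmetric $\mathcal A$.

For an energy $K$ with gradient $N$ and a learning rate $L>0$, we study sequences in $Q$ of the form

$$C_{t+1}=C_t+LV_t,\qquad V_t^i=d_t^iN_t^i,\qquad 0\le d_t^i\le1,\tag{3}$$

where $N_t=N(C_t)$. An entry with value $z$ and net input $\nu$ has *room* $\rho(\nu,z)$, equal to $1-z$ if $\nu\ge0$ and to $z$ if $\nu<0$. Its distance to the nearer bound is $b(z)=\min(z,1-z)\le\rho(\nu,z)$.

Two rules are considered in [1].

- The *soft rule* of [10] is $d=\rho$. It preserves $Q$ if $L\|N\|_\infty\le1$ on $Q$. The same scaling is used by Coleman and Li [7].
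- The *hard rule* is $d=\min(1,\rho/(L|\nu|))$, with $d=1$ when $\nu=0$. This is gradient projection.

More generally, an *entrywise rule* sets $V_t^i=\mathrm{Damp}(N_t^i,C_t^i)$ for one continuous function $\mathrm{Damp}$ on $\mathbb R\times[0,1]$. We require that $\mathrm{Damp}(\nu,z)$ lie between $0$ and $\nu$, that it vanish exactly when $\nu\rho(\nu,z)=0$, and that $z+L\,\mathrm{Damp}(\nu,z)\in[0,1]$. Every entrywise rule meets the conditions on the damping function in Conjecture 1 of [1].

**Profiles.** A *profile* is a continuous nondecreasing function $\varphi:[0,1]\to[0,1]$ that vanishes exactly at $0$ and for which $\varphi(s)/s^2$ is monotone on some interval $(0,s_0]$. Put

$$\Phi(r)=\int_0^r\frac{ds}{\sqrt{\varphi(s)}}.$$

A sequence (3) in $Q$ is *$\varphi$-damped* if, for some $c>0$,

$$d_t^i\ge c\,\varphi(b(C_t^i))\qquad\text{for all }t,i.\tag{4}$$

The factors may otherwise depend arbitrarily on time, on the coordinate and on the past. Orbits of the soft and hard rules in $Q$ are $\varphi$-damped with $\varphi(s)=s$.

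## 2 An exact condition for convergence

**Assumptions.** Call $K$ *admissible with constant $\Lambda\ge0$* if it is $C^1$ near $Q$, its graph over $Q$ is subanalytic, and $K(C)+\frac\Lambda2\|C\|^2$ is convex on $Q$. Every function that is real-analytic near $Q$ is admissible for some $\Lambda$. A quadratic energy is admissible with $\Lambda=\|\mathcal A\|$, so the condition $L\Lambda<2$ below is the one in [1].

**Theorem 1.** *Let $\varphi$ be a profile.*

*(a) Suppose $\Phi(1)<\infty$. If $K$ is admissible with constant $\Lambda$ and $L\Lambda<2$, then every $\varphi$-damped sequence has finite length and hence converges. More precisely, with $\Delta_t=\lim_jK(C_j)-K(C_t)$, there is $\theta>0$ such that*

$$\sum_{j\ge t}\|C_{j+1}-C_j\|=O\big(\Phi(\Delta_t^\theta)\big)\qquad(t\to\infty).\tag{5}$$

*For a quadratic energy one can take $\theta=1/2$.*

*(b) Suppose $\Phi(1)=\infty$. For the instance of (1) with $n=2$ given in Section 2.3, and for every $0<L\le1$, there are an entrywise rule and a nonempty open set of starting matrices whose orbits are $\varphi$-damped and do not converge.*

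For $\varphi(s)=s^p$ the condition is $p<2$. For a profile equal to $s^2\log^a(1/s)$ near $0$, it is $a>2$. Part (b) asserts that some rule with the given lower bound fails. It makes no assertion about the particular rule $d=\varphi(\rho)$.

In proving both parts we may assume that

$$\varphi(s)/s^2\ \text{ is nonincreasing on }(0,1].\tag{6}$$

Indeed, if the ratio is nonincreasing on $(0,s_0]$, replace $\varphi(s)$ by $\varphi(\min(s,s_0))$. This changes $\varphi$ by a factor bounded above and below. If the ratio is nondecreasing on $(0,s_0]$, then $\varphi(s)=O(s^2)$. In that case $\Phi(1)=\infty$, and (b) for the profile $s^2$ implies (b) for $\varphi$.

### 2.1 An inequality for the energy gap

The following inequality does not involve $\varphi$, so it can be used for all profiles, whether subanalytic or not.

**Proposition 1.** *Let $K$ be admissible, let $K_*\in\mathbb R$, and put $\Delta(C)=K_*-K(C)$. There are $\kappa,\delta_0>0$ and $\theta\in(0,1]$ such that every $C\in Q$ with $0<\Delta(C)<\delta_0$ has a coordinate $i$ with*

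$$|N^i(C)|\,\min\big(b(C^i),\Delta(C)^\theta\big)\ge\kappa\,\Delta(C).\tag{7}$$

*For a quadratic energy one can take $\theta=1/2$.*

We use the following standard facts [3, 8]. Compact subanalytic sets are globally subanalytic. Globally subanalytic sets and functions are closed under first-order definitions, including derivatives and suprema. Every point in the closure of such a set is the value at $\tau=0$ of a curve, analytic near $0$, that lies in the set for small $\tau>0$. Finally, a globally subanalytic function $\omega(r)$ that tends to $0$ as $r\downarrow0$ satisfies $\omega(r)\le r^\theta$ for some $\theta\in(0,1]$ and all small $r$.

*Proof.* For $C\in Q$ with $\Delta>0$, call $i$ *heavy* if $|N^i|\,b(C^i)\ge\Delta/(2m)$. Define

$$w(C)=\min\big(\{1\}\cup\{\Delta/|N^i|: i\text{ heavy}\}\big),\qquad \omega(r)=\sup_{0<\Delta(C)\le r}w(C),$$

with $\sup\emptyset=0$. Both functions are globally subanalytic. We claim that $\omega(r)\to0$ as $r\downarrow0$.

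Otherwise, for some $\varepsilon>0$, the bounded set

$$\{(C,\Delta(C),N(C)):C\in Q,\ \Delta(C)>0,\ w(C)\ge\varepsilon\}$$

has a point $(X,0,N(X))$ in its closure. Choose an analytic curve $(C(\tau),\Delta(\tau),N(\tau))$ that starts at this point and enters the set. Let $k\ge1$ be the order of vanishing of $\Delta(\tau)$ at $0$. By the chain rule,

$$\tau\Delta'(\tau)=\sum_iP_i(\tau),\qquad P_i=-\tau N^i\,\frac{dC^i}{d\tau}.$$

The $P_i$ are analytic, so one of them is largest for all small $\tau>0$. For this index,

$$P_i\ge\frac km\,\Delta\,(1+O(\tau)).$$

Hence $P_i$ vanishes to order at most $k$. Since $N^i$ is bounded, $C^i-X^i$ vanishes to some order $k_i$ with $1\le k_i\le k$. Also $P_i=k_iN^i(X^i-C^i)(1+O(\tau))$. Therefore, for small $\tau>0$,

$$|N^i|\,|C^i-X^i|\ge\Delta/(2m).$$

For small $\tau$ we have $|C^i-X^i|\le b(C^i)$. Equality holds if $X^i\in\{0,1\}$, and otherwise only the left side tends to zero. So $i$ is heavy, and $w(C(\tau))\le2m|C^i-X^i|\to0$. This contradiction proves the claim.

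Consequently $w(C)\le\Delta^\theta<1$ when $\Delta$ is small. Some heavy index then satisfies $|N^i|\Delta^\theta\ge\Delta$, which gives (7) with $\kappa=1/(2m)$.

Now let $K$ be quadratic. Write $b^i=b(C^i)$ and

$$r=\max_i\min(b^i,|N^i|),\qquad G=\max_i|N^i|\min(b^i,r)\ge r^2.$$

If $r\ge\sqrt\Delta$, an index attaining $r$ satisfies (7) with $\theta=1/2$ and $\kappa=1$. Suppose then that $r<\sqrt\Delta$. Let $J=\{i:|N^i|\le b^i\}$, and for $i\notin J$ let $e^i\in\{0,1\}$ be a bound nearest to $C^i$. Consider the polytope

$$\Pi=\{X\in Q:\ N^i(X)=0\ (i\in J),\quad X^i=e^i\ (i\notin J)\}.$$

The point $C$ violates each of these equations by at most $r$, and only finitely many such systems exist. If a system has no solution in $Q$, its largest violation has a positive minimum on $Q$. Hence $\Pi\ne\emptyset$ when $\Delta$ is small.

Hoffman's bound [11] says that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining constraints. It gives $X\in\Pi$ with $\|X-C\|\le Hr$, where $H\ge1$ does not depend on $C$.

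The energy is constant on each $\Pi$, because $(N(X),X'-X)=0$ for all $X,X'\in\Pi$. So $K(X)$ belongs to a fixed finite set. As $|K(X)-K_*|=O(\sqrt\Delta)$, we have $K(X)=K_*$ for small $\Delta$. Thus

$$\Delta=\sum_iN^i(C)(X^i-C^i)+\tfrac12(X-C,\mathcal A(X-C)).$$

A term with $i\in J$ is at most $Hr^2\le HG$. A term with $i\notin J$ is at most $G$, because $|X^i-C^i|=b^i\le r$. Hence $\Delta\le(mH+\|\mathcal A\|H^2/2)\,G$. Since $r<\sqrt\Delta$, this gives (7) with $\theta=1/2$. $\square$

The quadratic part adapts the error-bound technique of Luo and Tseng [15].

### 2.2 Convergence when the integral is finite

Given Proposition 1, we can use Łojasiewicz's length argument, in the form developed in [12, 2].

*Proof of Theorem 1(a).* Let $W_t=(V_t,N_t)=\sum_id_t^i(N_t^i)^2$. Then $\|V_t\|^2\le W_t$. Convexity of $K+\frac\Lambda2\|\cdot\|^2$ gives the energy estimate of [1]:

$$K(C_{t+1})-K(C_t)\ge LW_t-\tfrac12L^2\Lambda\|V_t\|^2\ge aW_t,\qquad a=L(1-L\Lambda/2)>0.\tag{8}$$

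Thus $K(C_t)$ increases to a limit $K_*$, and $\Delta_t\downarrow0$. If some $\Delta_t$ is zero, the sequence is constant from then on. Assume that all are positive.

For large $t$, take $i$ from Proposition 1 and put $\sigma=\min(b(C_t^i),\Delta_t^\theta)>0$. By (4), (7) and (6),

$$W_t\ge c\,\varphi(\sigma)(N_t^i)^2\ge c\kappa^2\Delta_t^2\,\frac{\varphi(\sigma)}{\sigma^2}\ge c\kappa^2\Delta_t^{2-2\theta}\varphi(\Delta_t^\theta).\tag{9}$$

The function $\xi(r)=r^{\theta-1}/\sqrt{\varphi(r^\theta)}$ is nonincreasing. So (8) and (9) give

$$\|C_{t+1}-C_t\|\le\frac{LW_t}{\sqrt{W_t}}\le\frac{L}{a\kappa\sqrt c}\,\xi(\Delta_t)(\Delta_t-\Delta_{t+1})\le\frac{L}{a\kappa\sqrt c}\int_{\Delta_{t+1}}^{\Delta_t}\xi(r)\,dr.$$

Since $\int_0^\Delta\xi(r)\,dr=\Phi(\Delta^\theta)/\theta$, summation proves (5). $\square$

### 2.3 A pair of two-concept systems

Let each system have two concepts and one directed relation, from the first concept to the second. Then $S=1$ for equally oriented pairs and $S=0$ for oppositely oriented ones. Take

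$$\alpha=\beta=1,\qquad\chi=2,\qquad E=\begin{pmatrix}0&1\\1&1\end{pmatrix}.$$

In coordinates $y,u,z,v$, formulas (1) and (2) become

$$C=\begin{pmatrix}y&z\\1+v-z&1-y-u\end{pmatrix},\qquad N=\begin{pmatrix}-(y+u+v)&u\\u&y-v\end{pmatrix},\qquad K=1-y(y+u)+uv.\tag{10}$$

The diagonal entries will approach their bounds at slightly varying speeds, so that $u$ oscillates. The two off-diagonal entries will respond unequally to $u$, so that each oscillation displaces $z$. We first construct the sequence, and then a rule that generates it. The notation $\asymp$ means equality up to positive factors that depend only on $L$ and $\varphi$.

**One round.** Fix $0<L\le1$ and put $\mu=\varphi(1/4)$. A round starts with $u=v=0$ and $y=Y\in(0,1/10]$. Set

$$f=\varphi(Y),\qquad M=\lceil f^{-1/2}\rceil,\qquad h=LYf/100,$$

and choose $\eta\in[h/4,h/2]$. Note that $1\le M\sqrt f\le2$. The round has $4M$ steps.

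- The value $y$ decreases by $h$ at every step.
- The value $u$ increases by $\eta$ at each of the first $M$ steps, decreases by $\eta$ at each of the next $2M$, and increases by $\eta$ at each of the last $M$.
- One off-diagonal entry uses the damping factor $\mu/3$ and the other uses $2\mu/3$. They exchange factors after $2M$ steps.

The values of $u$ used in the first $2M$ steps are nonnegative and sum to $\eta M^2$. Those used in the last $2M$ steps are nonpositive and sum to $-\eta M^2$. Each step changes $v$ by $L\mu u$. So the round ends with $u=v=0$, and the net change in $z$ is $\pm\lambda$, where

$$\lambda=L\mu\eta M^2/3\asymp Y.$$

We can choose the sign by deciding which entry gets the larger factor first. Throughout the round,

$$0\le Y-y\le4Mh\le0.08\,Y,\qquad|u|\le Y/100,\qquad0\le v\le L\mu\eta M^2\le Y/50,\tag{11}$$

and $z$ stays within $Y/50$ of its initial value.

We check that these steps have the form (3). By (11), the numbers $y$, $y+u$, $y+u+v$ and $y-v$ all lie in $[Y/2,2Y]$. The entry $C(1,1)$ decreases and $C(2,2)$ increases, as the signs of their net inputs require. Each moves by an amount in $[h/2,3h/2]$, so their damping factors lie in $[f/400,3f/100]$. Their rooms are $y$ and $y+u$, at which $\varphi$ lies in $[f/4,4f]$ by (6) and monotonicity. An off-diagonal entry in $[1/4,3/4]$ has $\mu\le\varphi(\rho)\le1$. Hence, as long as both off-diagonal entries remain in $[1/4,3/4]$, all four factors satisfy

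$$2c\le\frac{d}{\varphi(\rho)}\le\frac23,\qquad c=\min(1/3200,\mu/6).\tag{12}$$

**Successive rounds.** Start with $Y_0\le1/10$ and $z=1/3$, and index the rounds by $k\ge0$. Choose the $\eta_k$ so that $\eta_k/\eta_l$ is irrational for $k\ne l$. This excludes only countably many values at each stage. We have

$$Y_k-Y_{k+1}=4M_kh_k\asymp Y_k\sqrt{\varphi(Y_k)},$$

so $Y_k\downarrow0$. Since $Y_{k+1}\ge Y_k/2$, the displacement and the duration of round $k$ satisfy

$$\lambda_k\asymp\int_{Y_{k+1}}^{Y_k}\frac{ds}{\sqrt{\varphi(s)}},\qquad4M_k\asymp\int_{Y_{k+1}}^{Y_k}\frac{ds}{s\,\varphi(s)}.\tag{13}$$

*Proof of Theorem 1(b).* By (13), $\sum_k\lambda_k=\infty$. Use the sign $+$ until a round ends with $z>2/5$, then the sign $-$ until a round ends with $z<1/3$, and repeat. Each of these phases is finite, so $z$ does not converge. By (11) and the bound on the motion of $z$ within a round, at all times

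$$C(1,1)\in(0,0.1],\quad C(1,2)\in[0.32,0.41],\quad C(2,1)\in[0.59,0.69],\quad C(2,2)\in[0.8,1).\tag{14}$$

Thus (12) holds, and the sequence is $\varphi$-damped.

It remains to find a continuous rule. Let $\Omega=(\mathbb R\setminus\{0\})\times[0,1]$, and let $\Gamma$ be the set of pairs $(N_t^i,C_t^i)$ that lie in $\Omega$. Since $N_t\to0$, the set $\Gamma$ is closed and discrete in $\Omega$.

On $\Gamma$ define $g=d_t^i/\varphi(\rho)$. This is unambiguous. By (14), the second member of a pair identifies the entry $i$. For a diagonal entry it also identifies $t$, by strict monotonicity. For an off-diagonal entry, the first member is a nonzero integer multiple of exactly one $\eta_k$. This identifies the round, and the sign identifies the half of the round, and hence the factor.

At time $t=1$ all four net inputs are nonzero. Around the four pairs $(N_1^i,C_1^i)$ take disjoint closed discs in $\Omega$ that contain no other point of $\Gamma$. On the $i$-th disc put

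$$g(\nu,\zeta)=\frac{C_2^i-\zeta}{L\,\nu\,\varphi(\rho(\nu,\zeta))}.$$

This agrees with the earlier value at the centre. By (12), it lies in $[c,1]$ if the discs are small. By the Tietze extension theorem, $g$ extends to a continuous map $\Omega\to[c,1]$. Define $\mathrm{Damp}(0,\zeta)=0$ and, for $\nu\ne0$,

$$\mathrm{Damp}(\nu,\zeta)=\operatorname{sgn}(\nu)\,\min\big\{g(\nu,\zeta)\,\varphi(\rho(\nu,\zeta))\,|\nu|,\ \rho(\nu,\zeta)/L\big\}.$$

This function is continuous on $\Omega$, and also at $\nu=0$ because $|\mathrm{Damp}|\le|\nu|$. The other requirements on an entrywise rule are immediate from the formula.

On $\Gamma$ and on the discs the first term attains the minimum, since the prescribed new values lie in $[0,1]$. So the rule generates our sequence. It also sends every matrix sufficiently close to $C_1$ exactly to $C_2$. All these starting matrices have $\varphi$-damped orbits that do not converge. $\square$

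Taking $\varphi(s)=s^2$ and any $L\le1/4$ disproves Conjecture 1 of [1], within all the learning-rate limits given there.

### 2.4 Convergence rate

**Proposition 2.** *Let $\varphi(s)=s^p$ with $0<p<2$. For a quadratic energy with $L\|\mathcal A\|<2$, every $\varphi$-damped sequence has a limit $C_*$, and*

$$K(C_*)-K(C_t)=O\big(t^{-2/p}\big),\qquad\|C_t-C_*\|=O\big(t^{-(2-p)/(2p)}\big).\tag{15}$$

*For the instance (10) and every $0<L\le1$, some entrywise rule has a convergent $\varphi$-damped orbit for which neither $O$ can be replaced by $o$.*

*Proof.* We may assume that all $\Delta_t$ are positive. With $\theta=1/2$, (8) and (9) give $\Delta_t-\Delta_{t+1}\ge c'\Delta_t^{1+p/2}$ for some $c'>0$ and all large $t$. By convexity of $r\mapsto r^{-p/2}$,

$$\Delta_{t+1}^{-p/2}-\Delta_t^{-p/2}\ge pc'/2.$$

This proves the first bound. The second follows from (5), since $\Phi(r)$ is a multiple of $r^{1-p/2}$.

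For optimality, use the rounds of Section 2.3 with the sign $+$ throughout. By (13), we can take $Y_0$ so small that $\sum_k\lambda_k\le0.06$. Then (14) holds, the sequence converges, and the same construction gives an entrywise rule that generates it. By (13), round $k$ starts at a time $t_k=O(Y_k^{-p})$. At that time,

$$K(C_*)-K(C_{t_k})=Y_k^2,\qquad\|C_{t_k}-C_*\|\ge\sum_{l\ge k}\lambda_l\asymp Y_k^{1-p/2}.$$

These are at least positive multiples of $t_k^{-2/p}$ and $t_k^{-(2-p)/(2p)}$. $\square$

Upper bounds of this type for exact power scalings go back to [17]. Proposition 2 shows that they need only the lower bound (4), and that under (4) they are optimal.

**Example 1.** For the soft rule, (15) gives $O(t^{-2})$ for the energy and $O(t^{-1/2})$ for the matrix. The energy rate is attained by the soft rule itself. In (10), the condition $u=v=0$ is preserved, and $y_{t+1}=y_t-Ly_t^2$. So for small $y_0>0$ the energy gap is $y_t^2\sim(Lt)^{-2}$.

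## 3 Convergence points of the soft rule

**Assumptions.** In this section $K$ is quadratic, $T:Q\to Q$ is one step of the soft rule, and

$$L\max_{C\in Q}\|N(C)\|_\infty<1.\tag{16}$$

The sum $\sum_j|\mathcal A_{ij}|$ equals $\max_QN^i-\min_QN^i$. So (16) already implies $L\|\mathcal A\|<2$, and no second restriction on $L$ is needed. By Theorem 1 every orbit converges. Its limit is a fixed point because $T$ is continuous.

At a fixed point $C_*$, let $F=\{i:0<C_*^i<1\}$ and let $Z$ be the set of remaining indices. Then $N^i(C_*)=0$ for $i\in F$. Call $C_*$ *nondegenerate* if $N^i(C_*)\ne0$ for all $i\in Z$ and the block $\mathcal A_{FF}$ is invertible or empty.

Avoidance of saddle points is usually proved with the stable manifold theorem [13, 16]. Here $T$ is in general not differentiable at a fixed point with $F\ne\emptyset$. We use instead an indefinite quadratic form on pairs of orbits, a device from hyperbolic dynamics [14].

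**Proposition 3.** *Assume (16), and let $C_*$ be a nondegenerate fixed point. There are a closed neighbourhood $U$ of $C_*$ in $Q$ and constants $R,\gamma>0$ such that the form $\Psi(\delta)=(\delta_F,\mathcal A_{FF}\delta_F)-R\|\delta_Z\|^2$ satisfies*

$$\Psi(TX-TX')\ge\Psi(X-X')+\gamma\|X-X'\|^2\qquad(X,X'\in U).\tag{17}$$

*Proof.* Put $\delta=X-X'$ and $\hat\delta=TX-TX'$. The function $\rho(\nu,z)\nu$ is affine in $z$ with slope $-|\nu|$. It is continuous and piecewise linear in $\nu$, with slopes $z$ and $1-z$. Hence

$$\hat\delta^i=(1-L|N^i(X)|)\,\delta^i+L\tilde d^i(\mathcal A\delta)^i,$$

where $\tilde d^i$ lies between $X'^i$ and $1-X'^i$. If $N^i(X)$ and $N^i(X')$ have the same strict sign, we take $\tilde d^i=\rho(N^i(X'),X'^i)$.

Let $U$ have a small radius $\varepsilon$. The constants below are positive and independent of $\varepsilon$. For $i\in F$ we have $N^i(X)=O(\varepsilon)$ and $c_0\le\tilde d^i\le1$. For $i\in Z$ we have $0<1-L|N^i(X)|\le1-c_0$ and $\tilde d^i=O(\varepsilon)$. The last two estimates give

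$$\|\delta_Z\|^2-\|\hat\delta_Z\|^2\ge c_0\|\delta_Z\|^2-O(\varepsilon)\|\delta\|^2.\tag{18}$$

Put $g=\mathcal A_{FF}\delta_F$ and $D=\operatorname{diag}(\tilde d^i)_{i\in F}$. Then $\hat\delta_F=\delta_F+LDg+O(\|\delta_Z\|+\varepsilon\|\delta\|)$. Since $\|Dg\|^2\le(g,Dg)$ and $\mathcal A_{FF}$ is invertible,

$$
\begin{aligned}
(\hat\delta_F,\mathcal A_{FF}\hat\delta_F)-(\delta_F,\mathcal A_{FF}\delta_F)
&\ge L(2-L\|\mathcal A\|)(g,Dg)-O\big(\|\delta_Z\|\|\delta\|+\varepsilon\|\delta\|^2\big)\\
&\ge c_1\|\delta_F\|^2-c_2\|\delta_Z\|^2-O(\varepsilon)\|\delta\|^2.
\end{aligned}
$$

Add $R=(c_1+c_2)/c_0$ times (18). For small $\varepsilon$ this gives (17) with $\gamma=c_1/2$. $\square$

**Proposition 4.** *Fix a symmetric $\mathcal A$ and $\alpha>0$. For every $E$ outside a finite union of hyperplanes, and every $L$ satisfying (16), the following hold.*

1. *All fixed points are nondegenerate, and every orbit converges geometrically.*
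2. *For Lebesgue-almost every $C_0\in Q$, the limit is a strict local maximum of $K$ on $Q$.*
3. *If $\mathcal A$ has zero diagonal, as in (1), then for almost every $C_0$ the limit consists of zeros and ones.*

*Proof.* Fix $F$ and values $C_Z\in\{0,1\}^Z$. There are finitely many such choices. If $\mathcal A_{FF}$ is singular, solvability of $N_F=0$ confines $E$ to a hyperplane. Otherwise $N_F=0$ determines $C_F$ as an affine function of $E_F$. Each further equation $N^i=0$ with $i\in Z$ then confines $E$ to a hyperplane, since its coefficient of $E^i$ is $\alpha$. Outside these hyperplanes, the fixed points are nondegenerate and finite in number.

Suppose $C_t\to C_*$, and put $\delta_t=C_t-C_*$. By (17), $\Psi(\delta_t)$ eventually increases to $0$. So for large $t$ and some $c_3>\gamma$,

$$\gamma\|\delta_t\|^2\le-\Psi(\delta_t)\le c_3\|\delta_t\|^2,\qquad-\Psi(\delta_{t+1})\le(1-\gamma/c_3)\,(-\Psi(\delta_t)).$$

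This proves geometric convergence.

Next suppose that at $C_*$ the block $\mathcal A_{FF}$ has a positive eigenvalue. Extend its eigenvector by zeros to a vector $e$, so that $\Psi(e)>0$. Let $U_\infty$ be the closed set of points whose whole orbit stays in $U$. For two distinct points of $U_\infty$, let $\delta_t$ be the difference of their orbits. The values $\Psi(\delta_t)$ are bounded, so (17) forces $\delta_t\to0$ and then $\Psi(\delta_0)<0$. Thus $U_\infty$ meets each line parallel to $e$ at most once, and it has measure zero by Fubini's theorem.

Preimages of null sets under $T$ are null. Indeed, at each point $T$ agrees with one of the $2^m$ polynomial maps obtained by choosing the factor $C^i$ or $1-C^i$ for each $i$. At the vertex where all the chosen factors vanish, the Jacobian matrix of such a map is diagonal with entries $1\pm LN^i\ne0$. Its determinant is therefore a nonzero polynomial, and the map is a local diffeomorphism outside a null set.

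The starting points attracted to $C_*$ lie in $\bigcup_tT^{-t}(U_\infty)$, which is thus null. Hence for almost every start, $\mathcal A_{FF}$ is negative definite or empty at the limit. At such a limit, for some $c_4>0$ and all $C_*+\delta\in Q$,

$$K(C_*+\delta)-K(C_*)\le-c_4\|\delta_Z\|-c_4\|\delta_F\|^2+O(\|\delta_Z\|\|\delta\|).$$

This is negative for small $\delta\ne0$, which proves the second assertion. A nonempty negative definite matrix cannot have zero diagonal, which proves the third. $\square$

**Example 2.** For general symmetric $\mathcal A$, the restriction on $E$ cannot be dropped. On $[0,1]^2$ take $K(x,y)=-x^2/2-2xy+y^2/2$ and $L<1/3$. In the wedge $0\le y\le x/3$, one step multiplies $x$ by $1-L(x+2y)$. It multiplies $y$ by $1-L(2x-y)$, which is positive and no larger. So the wedge is invariant, and all its points converge to the origin, which is not a local maximum.

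## 4 Permutation matrices and the global maximum

Section 4 of [1] conjectures that under strong inhibition a permutation matrix attains the global maximum. A routine exact-penalty argument confirms this. Together with Proposition 4, it also identifies the typical limit.

**Proposition 5.** *In (1), let $E\ge0$ and $\chi>2(n-1)(\alpha\|E\|_\infty+2\beta)$. Then $K$ attains its maximum over $Q$ at a permutation matrix. If the hypotheses of Proposition 4 also hold, the soft rule converges geometrically to a permutation matrix from almost every starting point.*

*Proof.* Take a matrix of zeros and ones whose largest row or column sum is $k\ge2$. At a one in a row or column with that sum,

$$N\le\alpha\|E\|_\infty+\beta k-\frac{\chi(k-1)}{2(n-1)}\le(k-1)\Big(\alpha\|E\|_\infty+2\beta-\frac{\chi}{2(n-1)}\Big)<0.$$

On the other hand, $N\ge0$ wherever a zero row meets a zero column.

The energy is affine in each entry, so some vertex of $Q$ maximizes it. By the first observation, this vertex has at most one nonzero entry in each row and column. By the second, it can be completed to a permutation matrix, one entry at a time, without lowering the energy.

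Finally, a nondegenerate fixed point made of zeros and ones has $N>0$ at its ones and $N<0$ at its zeros. The two observations force it to be a permutation matrix, and Proposition 4 completes the proof. $\square$

## 5 Conclusions

An increasing energy and a continuous, sign-preserving damping function do not suffice for convergence, even with two concepts in each system. Among the profiles of Section 1, a lower bound $c\varphi$ on the damping factors guarantees convergence exactly when $1/\sqrt\varphi$ is integrable at zero. The guarantee then covers every admissible energy with $L\Lambda<2$.

The original ABSURDIST rule satisfies this condition, so under (16) it converges on every instance and from every starting matrix. For generic external similarity its limit is almost always a strict local maximum made of zeros and ones.

Two questions about that particular rule are not settled here. Its worst-case rate for $\|C_t-C_*\|$ lies between $t^{-1}$ and $t^{-1/2}$, since the extremal orbit in Proposition 2 uses a different rule. Also, Example 2 has a nonzero diagonal, so it does not decide whether almost every limit is a local maximum for every instance of (1), including those with $E=0$.
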